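# The Initial Basin of a ReLU Network Reaches Global Optimality at Width $(n/d)^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random initialization places a two-layer ReLU network in a *basin*, the set of parameters with the same activation patterns and output signs. We determine how wide the network must be for this basin to contain a global minimizer, given $n$ Gaussian inputs in dimension $d$. For $d^{1+\gamma}\le n\le d^{3/2-\gamma}$ there is a sharp threshold at
$$m_c=\frac{3(\pi-2)}{\pi^3}\Big(\frac nd\Big)^3 .$$
Above it, the basin interpolates every label vector. Below it, the smallest mean squared error on random labels is $1-m/m_c+o(1)$. For larger polynomial sample sizes, the threshold is $n$ up to logarithmic factors.

## 1. Introduction

Many explanations of why neural networks can be trained rest on the observation that few activation patterns change during training (Li & Liang, 2018; Du et al., 2019). If none change and the output weights keep their signs, training is a convex problem after reparametrization. Safran & Shamir (2016) asked when this convex problem, determined by the initialization alone, already reaches a global optimum. They showed that logarithmic width suffices for linearly independent inputs, which requires $n\le d$. Karhadkar et al. (2024) treated one-dimensional inputs. To our knowledge, the required width for unstructured data with $1\ll d\ll n$ was not known, even up to polynomial factors.

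Counting parameters suggests the answer $n/d$. The randomized convex relaxation of Kim & Pilanci (2024) seems to support this guess, since it interpolates with $O((n/d)\log n)$ random patterns. However, it uses every pattern twice, with opposite signs, so that large outputs cancel. An ordinary initialization uses each pattern once. The neurons must then cancel their initial output by moving inside their own activation cones, and the size of those cones decides the outcome.

Kim & Pilanci control a random activation cone by conditioning on its Gaussian gate, dualizing, and applying Gordon's comparison. We use this idea to compute the width of the cone, and obtain the following.

- The critical width is cubic in $n/d$. We find its leading constant and the limiting optimal loss below it.
- The cubic law ends at $n\approx d^{3/2}$. Beyond that point, about one neuron per sample is needed.

Section 2 states the results. Sections 3 and 4 give the lower and upper bounds on the loss, and Section 5 lists what remains open. The technical proofs are in the appendices.

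### 1.1. Prior and Related Work

**Quality of the initial basin:** Safran & Shamir (2016) also cover inputs that form at most $d$ tight clusters, and data of low rank at a width exponential in the rank. Soudry & Hoffer (2017) compare the volume of regions containing suboptimal differentiable minima with that of regions containing global minima. Karhadkar et al. (2024) prove that for one-dimensional inputs and width of order $n\log n$, most nonempty regions contain a global minimum. In higher dimension they show that most patterns give a full-rank Jacobian. This excludes bad differentiable critical points, but does not produce a minimizer in the region.

**Convex formulations and interpolation:** Fixing activation patterns to get a convex program is due to Pilanci & Ergen (2020). Mishkin et al. (2022) and Kim & Pilanci (2024) solve the program without its cone constraints, then write each neuron as a difference of two vectors in one cone. Bubeck et al. (2020) and Montanari & Zhong (2022) reach width $\tilde O(n/d)$ with paired neurons or a linearized model. Our lower bound shows that an ordinary basin cannot match this.

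**Borrowed ideas:** Chung et al. (2018) found by a replica calculation that small high-dimensional sets behave like points with a margin equal to their Gaussian width. The same mechanism operates here. We also use Hermite test functions as in Bubeck et al. (2020), the sparse/spread dichotomy of Rudelson & Vershynin (2008), and Stein kernels as in Ledoux et al. (2015).

## 2. Main Results

### 2.1. Preliminaries

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and the network outputs $\sum_{j=1}^m\alpha_j(Xu_j)_+$. Write $c=n/d$.

**Assumptions:** Limits are taken as $d\to\infty$, with $K$ and $\gamma>0$ fixed.

(A1) We have $d\le n\le d^K$ and $x_i\sim\mathcal N(0,I_d)$. The initial directions $g_j$, called gates, are uniform on the unit sphere. The initial output signs $s_j$ and the labels $y_i$ are uniform on $\{\pm1\}$. All of these are independent.

(A2) We have $d^{1+\gamma}\le n\le d^{3/2-\gamma}$.

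**The initial basin:** Let $S_{ij}=\operatorname{sign}(x_i\cdot g_j)$, let $S_j=\operatorname{diag}(S_{1j},\dots,S_{nj})$, and let $\mathcal K_j=\{u:S_jXu\ge0\}$. The basin consists of the parameters with $u_j\in\mathcal K_j$ and $s_j\alpha_j\ge0$. On $\mathcal K_j$ we have $2(Xu)_+=(I+S_j)Xu$. Hence the attainable outputs and the basin value are
$$\mathcal C=\sum_{j=1}^m s_j(I+S_j)X\mathcal K_j,\qquad \mathrm{Bas}=\frac1n\operatorname{dist}(y,\mathcal C)^2 .$$
The set $\mathcal C$ is a polyhedral cone. Freezing the output weights at their initial values gives the same cone.

### 2.2. Overview of Theoretical Results

**Theorem 2.1.** *Assume (A1), (A2) and $m/m_c\to\theta\in(0,\infty)$, where $m_c=3(\pi-2)c^3/\pi^3$. Then*
$$\mathrm{Bas}\to(1-\theta)_+\quad\text{in probability.}$$
*If $\theta>1$, then $\mathcal C=\mathbb R^n$ with high probability, so the basin interpolates every real label vector exactly.*

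**Theorem 2.2.** *Assume (A1). There are constants $A,C$ depending only on $K$ such that:*

1. *If $m\le\min\{c^3,n\}/\log^An$, then $\mathrm{Bas}\to1$ in probability.*
2. *If $m\ge Cn$, then $\mathcal C=\mathbb R^n$ with high probability.*

For $n=d^a$ with any fixed $a>1$, the critical width is therefore $d^{\min\{3(a-1),\,a\}+o(1)}$.

**Remark 2.3.** The Jacobian has full rank with high probability once $m\gg c\log n$. This follows from Proposition 3.2 of Kim & Pilanci (2024) and the kernel lower bound of Bubeck et al. (2020). So over a polynomially long range of widths, the linearized network fits every label vector while the basin does asymptotically no better than the zero function.

### 2.3. Notations for Proof

Put $\ell=\log n$, and let $\tilde O$ hide powers of $\ell$. "With high probability" (w.h.p.) means with probability tending to one. Unmarked norms are Euclidean or operator norms. The letter $\zeta$ denotes a standard Gaussian vector, and $\xi_i$ denote fresh uniform signs. The vector $\lambda_F$ equals $\lambda$ on $F$ and zero elsewhere. Set
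$$\mu=\sqrt{2/\pi},\qquad \sigma^2=1-2/\pi,\qquad \omega=\pi/\sqrt3,$$
so that $m_c=\sigma^2c^3/\omega^2$. Define
$$\chi_j=2(Xg_j)_+,\qquad \psi_j=|Xg_j|-\mu\mathbf 1,\qquad f=\sum_js_j\psi_j .$$

Let $b_{ij}=c|x_i\cdot g_j|$. The rows in $N_j=\{i:b_{ij}\le\ell\}$ are *near* gate $j$, and the others are *far*. The rescaled cross-section of $\mathcal K_j$ is
$$P_j=\{\delta\perp g_j:\ g_j+\delta/c\in\mathcal K_j\}=\{\delta\perp g_j:\ -S_{ij}\,x_i\cdot\delta\le b_{ij}\ \text{for all } i\}.$$
The *gain* of neuron $j$ in direction $\lambda\in\mathbb R^n$ is
$$h_j(\lambda)=\sup_{\delta\in P_j}s_j\lambda^T(I+S_j)X\delta\ \ge0 .$$

### 2.4. Overall Proof Strategy

Let $\mathcal C^\circ$ be the polar cone. By duality,
$$\operatorname{dist}(y,\mathcal C)=\max\{\lambda^Ty:\lambda\in\mathcal C^\circ,\ \|\lambda\|\le1\}.\tag{1}$$
Every $\lambda\in\mathcal C^\circ$ satisfies
$$s_j\lambda^T\chi_j+h_j(\lambda)/c\le0\qquad\text{for all }j.\tag{2}$$
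The converse holds when the $P_j$ are bounded, because $\mathcal K_j$ is then generated by $g_j+P_j/c$.

We will see that the typical gain is $\omega\sqrt d\,\|\lambda\|$. The centered features $\psi_j$ are nearly orthogonal with norm $\sigma\sqrt n$, so the first term of (2) can be made about $-\sigma\sqrt{n/m}\,\|\lambda\|$ for all $j$ at once. The two terms balance at $m=m_c$. Below this width we exhibit a solution of (2). Above it we exclude all nonzero solutions, which requires an estimate uniform in $\lambda$.

## 3. Lower Bounds on the Basin Value

The proofs for this section are in Appendix B.

### 3.1. Cone Width $\omega$

Given $Xg_j$, the components of the vectors $-S_{ij}x_i$ orthogonal to $g_j$ are independent standard Gaussians. The next theorem therefore describes the set cut out by the near rows.

**Theorem 3.1.** *Suppose $c/\ell\to\infty$ and $p/d\to1$. For $i\le n$, let $z_i\sim\mathcal N(0,I_p)$ and $b_i\sim c|\mathcal N(0,1)|$ be independent, and put*
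$$P=\{\delta\in\mathbb R^p:\ z_i\cdot\delta\le b_i\text{ whenever }b_i\le\ell\}.$$
*Fix $\varepsilon\in(0,1)$ and a unit vector $v$. With probability $1-e^{-\Omega(d)}$, the set $P$ lies in the ball of radius $5$ and*
$$\Big|\max_{\delta\in P}v\cdot\delta-\omega\Big|\le\varepsilon .$$

### 3.2. Warmup: A Certificate up to Logarithms

The radius bound alone gives the right exponent.

**Proposition 3.2.** *Under the hypotheses of Theorem 2.2(1), w.h.p. some unit $\lambda\in\mathcal C^\circ$ has $\lambda^Ty\ge(1-o(1))\sqrt n$.*

### 3.3. The Sharp Certificate

For the constant we take $\lambda$ close to $-f+\kappa y$, with $\kappa$ a suitable scalar. The direction in which neuron $j$ would like to move is then essentially determined by its far rows, so Theorem 3.1 applies to it.

**Proposition 3.3.** *Under the hypotheses of Theorem 2.1, w.h.p.*
$$\|f\|^2=(1+o(1))\sigma^2mn,\qquad\|f\|_\infty=\tilde O(\sqrt m),\qquad |y^Tf|=\tilde O(\sqrt{mn}).\tag{3}$$
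*If $\theta<1$, then w.h.p. $\mathrm{Bas}\ge1-\theta-o(1)$.*

## 4. Upper Bounds on the Basin Value

The next three statements are proved in Appendix C.

### 4.1. Warmup: Using Only the Gates

**Proposition 4.1.** *Assume (A1) and $m\ge Cn$, with $C$ large in terms of $K$. Then w.h.p. the vectors $s_j\chi_j$ generate $\mathbb R^n$ as a cone.*

### 4.2. A Uniform Bound on the Gain

Put $\bar g=\sum_js_jg_j$. Then
$$\sum_js_j\chi_j=f+\mu\Big(\sum_js_j\Big)\mathbf 1+X\bar g .$$
The last two terms are cheap to cancel.

**Lemma 4.2.** *Under the hypotheses of Theorem 2.1, w.h.p.*
$$\operatorname{dist}(\pm\mathbf 1,\mathcal C)\le d^{-\Omega(1)}\sqrt n,\qquad \operatorname{dist}(-X\bar g,\mathcal C)\le d^{-\Omega(1)}\sqrt{mn}.$$

The gain can fall below its typical value when $\lambda$ is sparse, since a ReLU cannot be pushed below zero. We therefore prove a rough bound for all directions and a sharp bound for their spread-out part. Let $\lambda^\flat$ keep the entries of $\lambda$ of magnitude at most $c^{1/8}/\sqrt n$, with the others set to zero.

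**Theorem 4.3.** *Under the hypotheses of Theorem 2.1, w.h.p. every unit vector $\lambda$ satisfies:*

*(a) $\frac1m\sum_jh_j(\lambda)\ge\ell^{-18}\sqrt d$.*

*(b) If $\|\lambda^\flat\|\ge\ell^{-19}$, then $\frac1m\sum_jh_j(\lambda)\ge(\omega-o(1))\sqrt d\,\|\lambda^\flat\|$, with $o(1)$ uniform in $\lambda$.*

### 4.3. Proof of the Main Results

Theorem 2.2 follows from (1) and Propositions 3.2 and 4.1.

For Theorem 2.1, let $\lambda\in\mathcal C^\circ$ be a unit vector. Then $\lambda^Tz\le\operatorname{dist}(z,\mathcal C)$ for every $z$, and $\|\lambda-\lambda^\flat\|_1\le c^{-1/8}\sqrt n$. Summing (2) over $j$ and using Lemma 4.2 and (3) gives
$$\frac1c\sum_jh_j(\lambda)\le-f^T\lambda^\flat+d^{-\Omega(1)}\sqrt{mn}.\tag{4}$$
By the definition of $m_c$, we have $m\omega\sqrt d/c=(\sqrt\theta+o(1))\|f\|$. So Theorem 4.3(a) and (4) force $\|\lambda^\flat\|\ge\ell^{-19}$. Part (b) then yields
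$$-f^T\lambda^\flat\ge(\sqrt\theta-o(1))\,\|f\|\,\|\lambda^\flat\|.\tag{5}$$

If $\theta>1$, this contradicts Cauchy–Schwarz. Hence $\mathcal C^\circ=\{0\}$ and $\mathcal C=\mathbb R^n$.

If $\theta\le1$, note that $y$ and $f$ are asymptotically orthogonal by (3). So (5) gives $y^T\lambda^\flat\le(\sqrt{1-\theta}+o(1))\sqrt n$. Also $y^T(\lambda-\lambda^\flat)\le c^{-1/8}\sqrt n$. By (1), $\mathrm{Bas}\le1-\theta+o(1)$. Proposition 3.3 gives the matching lower bound. ∎

## 5. Conclusion

We located the width at which the initial basin of a two-layer ReLU network becomes globally optimal on Gaussian data. The exponent is determined for all polynomial sample sizes. In the cubic regime we also obtained the constant and the limiting loss.

Our results do not give the constant for $n\ge d^{3/2}$, or the shape of the transition near $n=d^{3/2}$. They also concern a region drawn by random initialization. A region drawn uniformly from all nonempty regions has a different distribution and needs a separate analysis.

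## References

Bubeck, S., Eldan, R., Lee, Y. T., and Mikulincer, D. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.

Chung, S., Lee, D. D., and Sompolinsky, H. Classification and geometry of general perceptual manifolds. *Physical Review X*, 2018.

Du, S. S., Zhai, X., Póczos, B., and Singh, A. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

Karhadkar, K., Murray, M., Tseran, H., and Montúfar, G. Mildly overparameterized ReLU networks have a favorable loss landscape. *TMLR*, 2024.

Kim, S. and Pilanci, M. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.

Ledoux, M., Nourdin, I., and Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*, 2015.

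Li, Y. and Liang, Y. Learning overparameterized neural networks via stochastic gradient descent on structured data. *NeurIPS*, 2018.

Mishkin, A., Sahiner, A., and Pilanci, M. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

Montanari, A. and Zhong, Y. The interpolation phase transition in neural networks. *Annals of Statistics*, 2022.

Pilanci, M. and Ergen, T. Neural networks are convex regularizers. *ICML*, 2020.

Raskutti, G., Wainwright, M. J., and Yu, B. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

Rudelson, M. and Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 2008.

Safran, I. and Shamir, O. On the quality of the initial basin in overspecified neural networks. *ICML*, 2016.

Soudry, D. and Hoffer, E. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777, 2017.

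Talagrand, M. A new look at independence. *Annals of Probability*, 1996.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

## A. Useful Lemmas

**Lemma A.1** (Gordon's comparison and its convex converse; Thrampoulidis et al., 2015). *Let the matrix $Z$ and the vectors $G,\zeta$ have independent standard Gaussian entries. Let $\delta$ and $\nu$ range over compact sets, and let $R$ be continuous. Put*
$$\Phi=\min_\delta\max_\nu\ \nu^TZ\delta+R(\delta,\nu),\qquad \phi=\min_\delta\max_\nu\ \|\delta\|G^T\nu+\|\nu\|\zeta^T\delta+R(\delta,\nu).$$
*Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If both sets are convex and $R$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$.*

**Lemma A.2** (Talagrand, 1996). *A convex $L$-Lipschitz function $H$ of independent variables in $[-1,1]$ satisfies $\mathbb E\exp((H-\mathbb EH)^2/(CL^2))\le2$, with $C$ absolute.*

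In particular, for a fixed matrix $M$, with probability $1-e^{-\Omega(\ell^2)}$,
$$\|M\xi\|\le\|M\|_F+\ell\|M\|\le2\ell\|M\|_F.\tag{6}$$

**Lemma A.3** (Raskutti et al., 2010). *If $Z\in\mathbb R^{n\times p}$ is standard Gaussian, then with probability $1-e^{-\Omega(p)}$, every $w\in\mathbb R^n$ satisfies $\|Z^Tw\|\ge\frac14\sqrt p\,\|w\|-9\sqrt\ell\,\|w\|_1$.*

**Lemma A.4.** *Let $v_i\in\mathbb R^p$ and $\Sigma=\sum_iv_iv_i^T$. If $\|\Sigma-I\|_F^2+\sum_i\|v_i\|^4=o(p)$, then uniformly over $1$-Lipschitz $H$,*
$$\Big|\mathbb EH\Big(\sum_i\xi_iv_i\Big)-\mathbb EH(\zeta)\Big|=o(\sqrt p).$$

*Proof.* Fix a small $\varepsilon>0$. Let $U_i$ be independent with an even, continuous, positive density $\varrho$ on $[-1,1]$ such that $\mathbb E(1-|U_i|)\le\varepsilon^2$. Take $\xi_i=\operatorname{sign}U_i$, and put $\beta=\mathbb EU_i^2$ and $W=\sum U_iv_i$. Since $\operatorname{tr}\Sigma=(1+o(1))p$, replacing $\sum\xi_iv_i$ by $W$ and $\zeta$ by $\sqrt\beta\zeta$ costs $O(\varepsilon\sqrt p)$.

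The bounded function $\tau(x)=\varrho(x)^{-1}\int_x^1t\varrho(t)\,dt$ satisfies $\mathbb E\,U\varphi(U)=\mathbb E\,\tau(U)\varphi'(U)$ for smooth $\varphi$. Put $T=\sum\tau(U_i)v_iv_i^T$ and $H_t(x)=\mathbb EH(x+\sqrt{(1-t)\beta}\,\zeta)$. Then
$$\frac{d}{dt}\mathbb EH_t(\sqrt tW)=\tfrac12\mathbb E\langle T-\beta I,\nabla^2H_t(\sqrt tW)\rangle .$$
We have $\nabla^2H_t=\mathbb E[\nabla H\,\zeta^T]/\sqrt{(1-t)\beta}$, so Bessel's inequality gives $\|\nabla^2H_t\|_F\le((1-t)\beta)^{-1/2}$. Moreover,
$$\mathbb E\|T-\beta I\|_F^2\le\|\Sigma-I\|_F^2+C_\varepsilon\sum_i\|v_i\|^4=o(p).$$
Integrate over $t\in[0,1]$ and let $\varepsilon\to0$. ∎

**Standard estimates.** Under (A1) with $m\le n$ and $c\ge\ell$, the following hold w.h.p. for all indices, by Gaussian tail bounds, Bernstein's inequality and nets.

- $\|x_i\|^2=(1+o(1))d$, $|x_i\cdot g_j|=O(\sqrt\ell)$, and $|g_j\cdot g_l|=O(\sqrt{\ell/d})$ for $j\ne l$.
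- Both $\|X^TX/n-I\|$ and $\|X^TS_jX/n\|$ are $O(c^{-1/2})$. The summands of the second matrix are odd in $x_i$, hence centered.
- For $t\in\{\ell^{-9},\ell^{-2},\ell\}$, at most $td$ rows have $b_{ij}\le t$. The rows in $N_j$ form a matrix of norm $O(\sqrt{d\ell})$.

## B. Proofs in Section 3

### Proof of Theorem 3.1

Let $N=\{i:b_i\le\ell\}$, let $G_i,G_i'$ be independent standard normals, and put
$$J(r,t)=\sum_{i\in N}(rG_i+tG_i'-b_i)_+^2,\qquad\rho=\sqrt{r^2+t^2}.$$
On $[0,\ell]$ the density of $b_i$ is $(1+o(1))\mu/c$. Since $\mathbb E(G_1)_+^3=\mu$,
$$\frac{\mathbb EJ(r,t)}d\to\mu\int_0^\infty\mathbb E(\rho G_1-b)_+^2\,db=\frac{2\rho^3}{3\pi}.$$
For bounded $\rho$, each of the $n$ independent summands has $q$-th moment at most $C^qq!/c$. By Bernstein's inequality, $J/d$ is within any fixed tolerance of its limit with probability $1-e^{-\Omega(d)}$. Since $J$ is convex, control on a fine finite grid makes this uniform on compact sets. Likewise, $\|\zeta\|^2/d$ is close to $1$ in the applications below.

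A compact set $\mathcal S$ meets $P$ exactly when the nonnegative quantity
$$\Phi=\min_{\delta\in\mathcal S}\ \max_{\nu\ge0,\ \|\nu\|\le1}\ \sum_{i\in N}\nu_i(z_i\cdot\delta-b_i)$$
vanishes. We apply Lemma A.1 conditionally on $b$, letting its threshold decrease to zero.

First let $\mathcal S$ be the sphere of radius $5$. The auxiliary value is $(\sqrt{J(5,0)}-5\|\zeta\|)_+$, which is positive because $250/(3\pi)>25$. So $P$ misses the sphere. Being convex and containing $0$, it lies in the ball.

Next let $\mathcal S=\{tv+\delta':\delta'\perp v,\ \|\delta'\|\le5\}$, and condition also on $G_i'=z_i\cdot v$. The problem is convex in $\delta'$, so both parts of Lemma A.1 apply. The auxiliary value is
$$\min_{0\le r\le5}\big(\sqrt{J(r,t)}-r\|\zeta\|\big)_+ .$$
Its sign is governed by
$$\frac{2\rho^3}{3\pi}-r^2=t^2-\Big(\rho^2-\frac{2\rho^3}{3\pi}\Big).$$
The bracket has maximum $\pi^2/3=\omega^2$, attained at $\rho=\pi$. So the auxiliary value is zero for $t=\omega-\varepsilon$ and positive for $t=\omega+\varepsilon$. Together with the radius bound and the convexity of $P$, this proves the theorem. ∎

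### Computations with two gates

For gates $g_j,g_l$, possibly equal, split $X=X_\parallel+X_\perp$ along their span. The two parts are independent. If $u,u'\in\mathbb R^n$ are determined by $X_\parallel$, then
$$u^TX_\perp X_\perp^Tu'=d\,u^Tu'+\tilde O(\sqrt d)\|u\|\|u'\|.\tag{7}$$
Also, the sum over the rows of $X_\parallel$ of a function of polynomial growth is within $\tilde O(\sqrt n)$ of its mean. Each statement fails with probability at most $n^{-10}$, so we may use them for all pairs.

Below, $\rho=g_j\cdot g_l$, and $\Pi_j$ is the projection onto $g_j^\perp$.

### Proof of Proposition 3.2

Fix an even $q\ge K+1$. Let $\varphi$ be the Hermite polynomial of degree $q$, with its sign chosen so that $a_0=\mathbb E|G_1|\varphi(G_1)>0$. This is possible because no even Hermite coefficient of $|x|$ vanishes. Put $\varphi_l=\varphi(Xg_l)$ and
$$\lambda=-\sum_ls_l\varphi_l+\sqrt{m\ell}\,y .$$

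The mean of $\chi_j^T\varphi_l$ is $a_0n\rho^q$, so $\chi_j^T\varphi_l=a_0n\mathbf 1_{j=l}+\tilde O(\sqrt n)$.

For $l\ne j$, Gaussian integration by parts shows that the mean of $\Pi_jX_\parallel^T(I+S_j)\varphi_l$ has norm $O(n|\rho|^{q-1})=\tilde O(\sqrt n)$. For $l=j$ this vector is zero. With (7), we get $\|\Pi_jX^T(I+S_j)\varphi_l\|=\tilde O(\sqrt{nd})$.

Apply (6) to the signs $(s,y)$. For every $j$,
$$s_j\lambda^T\chi_j=-a_0n+\tilde O(\sqrt{mn}),\qquad\|\Pi_jX^T(I+S_j)\lambda\|=\tilde O(\sqrt{dmn}).$$
The hypothesis forces $c\ge\ell^{A/3}$, so Theorem 3.1 places every $P_j$ in the ball of radius $5$. The left side of (2) is therefore at most
$$-a_0n+n\cdot\tilde O\big(\sqrt{m/n}+\sqrt{m/c^3}\big).$$
This is negative when $A$ is large, so $\lambda\in\mathcal C^\circ$. Finally, $\mathbb E\|\sum s_l\varphi_l\|^2=O(mn)$, so the angle between $\lambda$ and $y$ tends to zero. ∎

### Proof of Proposition 3.3

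The absolute values of two standard normals with correlation $\rho$ have covariance $O(\rho^2)$. Under (A2) we have $c\le\sqrt n$. Hence both $\psi_j^T\psi_l$ and $\chi_j^T\psi_l$ equal $\sigma^2n\mathbf 1_{j=l}+\tilde O(\sqrt n)$. Chebyshev's and Hoeffding's inequalities in $(s,y)$ give (3). For $\Psi=[\psi_1,\dots,\psi_m]$, row sums of the Gram matrix give $\|\Psi\|^2=\tilde O(n+m\sqrt n)$.

Now fix $\theta'\in(\theta,1)$ and define $\kappa>0$ by $\sigma^2m+\kappa^2=\theta'\sigma^2m_c$. Set
$$\lambda^0=-f+\kappa y,\qquad T=I-XX^T/n,\qquad\lambda=T\lambda^0 .$$
We verify (2) for $\lambda$.

*The first term.* By parity, $X_\parallel^T\psi_l$ has mean zero, so its norm is $\tilde O(\sqrt n)$. Also $\|X_\parallel^T\chi_j\|=O(n)$. With (7),
$$\chi_j^TT\psi_l=(1-1/c)\,\sigma^2n\,\mathbf 1_{j=l}+\tilde O(\sqrt n).$$
Since $m\le d^{-\Omega(1)}n$, Hoeffding's inequality gives, for all $j$,
$$s_j\lambda^T\chi_j=-(1-1/c)\sigma^2n+\tilde O(\sqrt{mn})=-(1+o(1))\sigma^2n.\tag{8}$$

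*The gain.* We have $h_j(\lambda)=\sup_{\delta\in P_j}s_jv_j\cdot\delta$, where
$$v_j=\Pi_jX^TS_j\lambda^0+\Pi_j\big(I-X^TX/n-X^TS_jX/n\big)X^T\lambda^0 .$$
By (6) and (7), $\|X^T\lambda^0\|=\tilde O(\sqrt{dmn})$, so the second term is $o(\sqrt{dmn})$. The near rows contribute $\tilde O(d\sqrt m)=o(\sqrt{dmn})$ to the first term, because $\|\lambda^0\|_\infty=\tilde O(\sqrt m)$. Thus $v_j$ is within $o(\sqrt{dmn})$ of
$$v_j'=\Pi_j\sum_{i\notin N_j}S_{ij}\lambda_i^0x_i .$$

For $l\neq j$, the mean of $\Pi_jX_\parallel^TS_j\psi_l$ vanishes at $\rho=0$ and is $O(n|\rho|)$ in general. So this vector is $o(\sqrt{nd})$, and for $l=j$ it is zero. By (7), $\|\Pi_jX^TS_j\psi_l\|^2=(1+o(1))\sigma^2nd$.

Apply the first inequality of (6) to $M=\Pi_jX^TS_j[-\Psi,\ \kappa I]$. Here $\ell\|M\|\le\ell\|X\|(\|\Psi\|+\kappa)=o(\sqrt{dmn})$. We obtain
$$\|v_j'\|\le(1+o(1))\sqrt{dn(\sigma^2m+\kappa^2)}=(\sqrt{\theta'}+o(1))\,c\,\sigma^2n/\omega .$$

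The entry $\lambda_i^0$ depends on $X$ only through $x_i$. Condition on the gates, $s$, $y$, $Xg_j$ and the far rows. Then $v_j'$ is fixed, while the set cut out by the near rows is rotation invariant in $g_j^\perp$ and contains $P_j$. Theorem 3.1 and a union bound over $j$ give
$$h_j(\lambda)\le(\omega+o(1))\|v_j'\|+5\|v_j-v_j'\|\le(\sqrt{\theta'}+o(1))\,c\,\sigma^2n.$$
With (8), this shows $\lambda\in\mathcal C^\circ$.

Finally, $\|\lambda-\lambda^0\|=\tilde O(\sqrt{dm})=o(\sqrt{mn})$. By (1) and (3),
$$\mathrm{Bas}\ge\frac{\kappa^2}{\sigma^2m+\kappa^2}-o(1)=1-\frac\theta{\theta'}-o(1).$$
Let $\theta'\uparrow1$. ∎

## C. Proofs in Section 4

### Proof of Proposition 4.1

Let $\Gamma$ be the Gram matrix of the normalized rows $\hat x_i$, and fix an even $q\ge2K+2$. By row sums, w.h.p. the entrywise powers satisfy $\frac12I\preceq\Gamma^{\circ r}\preceq2I$ for all $r\ge q$.

For $\lambda\ne0$, consider $\phi(\zeta)=\sum_i\lambda_i(\hat x_i\cdot\zeta)_+$. Its Hermite component of degree $r$ has squared norm $a_r^2\lambda^T\Gamma^{\circ r}\lambda$, where $a_r$ are the normalized Hermite coefficients of the ReLU. Since $a_q\ne0$, the projection $\phi_0$ onto degrees at most $q$ satisfies $0<\|\phi\|_{L^2}\le C_K\|\phi_0\|_{L^2}$.

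Hypercontractivity gives $\|\phi_0\|_{L^4}\le3^{q/2}\|\phi_0\|_{L^2}$. By Hölder's inequality,
$$\|\phi_0\|_{L^2}^2=\mathbb E\,\phi\phi_0\le\|\phi\|_{L^2}\|\phi_0\|_{L^4}\,\mathbb P(\phi\ne0)^{1/4}.$$
So $\mathbb P(\phi\ne0)\ge p_K$ for some $p_K>0$. Given $X$, the random vector $s_j\chi_j$ therefore falls in any open halfspace through the origin with probability at least $p_K/2$.

These halfspaces have VC dimension $n$. By the ε-net theorem (Haussler & Welzl, 1987), $Cn$ independent samples meet all of them w.h.p. ∎

### Proof of Lemma 4.2

Average $\chi_j$ over the neurons of one sign. The expected squared distance of this average from $\mu\mathbf 1$ is $O(n/m+n/\sqrt d)$. This gives the first claim.

For the second, let $a_j$ be the projection of $\bar g$ onto the orthogonal complement of $g_j$ and of all rows with $|x_i\cdot g_j|\le c^{-5/4}$. The expected number of these rows is at most $dc^{-1/4}$, and their components in $g_j^\perp$ span a uniformly random subspace. Since $\mathbb E\|\bar g\|^2=m$ and $\mathbb E(\bar g\cdot g_j)^2\le1+m/d$,
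$$\mathbb E\|\bar g-a_j\|^2=O(mc^{-1/4}).$$

Put $t=c^{1/8}/m$ and $u_j=g_j-ts_ja_j$. For each remaining row, $x_i\cdot a_j$ is conditionally Gaussian with variance at most $\|\bar g\|^2$. So w.h.p. $t|x_i\cdot a_j|=\tilde O(c^{-11/8})<c^{-5/4}$ for all $i,j$, and $u_j\in\mathcal K_j$. Thus $\mathcal C$ contains
$$-c^{1/8}X\bar g+\sum_js_j\chi_j-t\Big(\sum_jS_j\Big)X\bar g+t\sum_j(I+S_j)X(\bar g-a_j).$$
By Markov's inequality and $\|\sum_jS_j\|=\tilde O(\sqrt m)$, each of the last three terms has norm $\tilde O(\sqrt{mn})$ w.h.p. Divide by $c^{1/8}$. ∎

### Proof of Theorem 4.3

Divide the neurons into blocks of size $k=\lceil cd^{\gamma/2}\rceil$. By (A2), each of $c/k$, $k/m$ and $ck/d$ is $d^{-\Omega(1)}$. We prove that one block satisfies both bounds w.h.p., with $\ell^{-17}/5$ in place of $\ell^{-18}$. This suffices, because Markov's inequality then shows that only a vanishing fraction of blocks fail, and $h_j\ge0$.

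Fix the block $g_1,\dots,g_k$. Let $Z\in\mathbb R^{n\times p}$, with $p=d-k$ and rows $z_i$, represent $X$ on the orthogonal complement of these gates. It is standard Gaussian and independent of $Xg_1,\dots,Xg_k$. Inside that complement, $P_j$ contains
$$Q_j=\big\{\delta:\ \|\delta\|\le5,\ \ -S_{ij}z_i\cdot\delta\le b_{ij}\ (i\in N_j),\ \ |z_i\cdot\delta|\le\ell\ (i\notin N_j)\big\}.$$
The set $Q_j$ does not depend on the signs $S_{ij}$ of the far rows.

Call $(\lambda,F)$ *admissible* if $\|\lambda\|\le1$ and $|\lambda_i|\le\ell/\sqrt d$ on $F$. For such a pair write
$$V_F=\sum_{i\in F}\xi_i\lambda_iz_i,\qquad\Sigma_F=\sum_{i\in F}\lambda_i^2z_iz_i^T .$$
W.h.p. every set $U$ of $\lfloor d/\ell^2\rfloor$ rows of $Z$ forms a matrix of norm at most $2\sqrt d$. The weights $(\lambda_i^2)_{i\in F}$ are dominated by a convex combination of the vectors $\mathbf 1_U/|U|$. Hence, for all admissible pairs,
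$$\|\Sigma_F\|=O(\ell^2).\tag{9}$$

**Step 1: replacing activation signs by fresh signs.** Let $H_j$ be convex $5$-Lipschitz functions on $\mathbb R^p$, with $H_j$ determined by $s$, $Z$, $N_j$ and $(x_i\cdot g_j)_{i\in N_j}$. We claim that w.h.p., for all admissible $(\lambda,F)$ and all $\|a\|\le n$,
$$\frac1k\sum_{j\le k}\Big|H_j(a+Z^TS_j\lambda)-\mathbb E_\xi H_j(a+Z^TS_j\lambda_{F^c}+V_F)\Big|\le d^{1/2-\Omega(1)}.\tag{10}$$

Condition on the gates, on $s$, and on a $Z$ satisfying (9). Fix $(a,\lambda,F)$. Let $\mathcal F_j$ reveal $Xg_1,\dots,Xg_{j-1}$, the magnitudes $|Xg_j|$, and the signs $S_{ij}$ for $i\in N_j\cup F^c$. The remaining signs of $Xg_j$ are conditionally independent.

Let $\Delta_j$ be $H_j(a+Z^TS_j\lambda)$ minus its conditional mean given $\mathcal F_j$. Lemma A.2 and (9) give $\mathbb E[\exp(\Delta_j^2/(C\ell^2))\mid\mathcal F_j]\le2$. Iterating,
$$\mathbb P\Big(\sum_j\Delta_j^2>C\ell^2(k+u)\Big)\le e^{-u}.$$
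For each $F$ take a $1/n$-net of the pairs $(a,\lambda)$. There are $e^{O(n\ell)}$ points in total, and $\Delta_j$ is $O(\sqrt n)$-Lipschitz in $(a,\lambda)$. Taking $u$ to be a large multiple of $n\ell$ gives, uniformly, $\frac1k\sum|\Delta_j|=\tilde O(\sqrt{n/k})$.

It remains to compare the conditional means with the expectations in (10). They differ for two reasons.

*The remaining signs are slightly biased.* Let $g_j'$ be the projection of $g_j$ onto the span of the earlier gates, so that $\|g_j'\|^2\le2k/d$ w.h.p. The conditional mean of $S_{ij}$ is
$$\tanh\frac{|x_i\cdot g_j|\,(x_i\cdot g_j')}{1-\|g_j'\|^2}.$$
W.h.p. all of these are at most $\eta=\tilde O(\sqrt{k/d})$ in magnitude. Coupling each sign optimally with $\xi_i$ changes the argument of $H_j$ by a vector of expected norm at most
$$\eta\|Z\|+2\sqrt{d\eta}=\tilde O\big(\sqrt{ck}+(kd)^{1/4}\big).$$

*The signs on $F\cap N_j$ are frozen.* Resampling them costs $O(\sqrt{d\ell})\|\lambda_{N_j}\|$. The gates are independent given $X$, so by Chernoff's bound each row lies in at most $2k\ell/c$ of the sets $N_j$. The average cost is therefore $\tilde O(\sqrt{d/c})$.

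All three errors are $d^{1/2-\Omega(1)}$, which proves (10).

From now on $H_j$ is the support function of $s_jQ_j$, so that
$$h_j(\lambda)\ge H_j(Z^T\lambda+Z^TS_j\lambda).\tag{11}$$
We also apply (10) to the Euclidean norm and the pair $(\lambda_F,F)$. This gives
$$\frac1k\sum_j\|Z^TS_j\lambda_F\|\le\sqrt{2d}\,\|\lambda_F\|+d^{1/2-\Omega(1)}.\tag{12}$$

**Step 2: part (a) for spread-out vectors.** Let $F=\{i:|\lambda_i|\le\ell/\sqrt d\}$ and suppose $\|\lambda_F\|\ge\ell^{-3}$. Let $\Pi$ project onto the orthogonal complement of the $z_i$ with $b_{ij}\le\ell^{-9}$. By (9),
$$\operatorname{tr}(\Pi\Sigma_F)\ge\tfrac12d\ell^{-6}-O(\ell^2)\,d\ell^{-9}\ge\tfrac13d\ell^{-6}.$$
By Hoeffding's inequality, (6) and (9), the event
$$\max_i|z_i\cdot\Pi V_F|\le\ell^2\sqrt d,\qquad\|V_F\|\le\ell^2\sqrt d$$
has $\xi$-probability $1-e^{-\Omega(\ell^2)}$. Put $\delta=\ell^{-11}d^{-1/2}\Pi V_F$ on this event and $\delta=0$ otherwise. Then $\pm\delta\in Q_j$, and $\delta$ is odd in $\xi$. So for every vector $a'$,
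$$\mathbb E_\xi H_j(a'+V_F)\ge\mathbb E_\xi\,\delta\cdot V_F\ge\tfrac14\ell^{-17}\sqrt d .$$
With (10) and (11), this gives (a).

**Step 3: part (a) for nearly sparse vectors.** With the same $F$, suppose $\|\lambda_F\|<\ell^{-3}$. Put $\lambda'=\lambda_{F^c}$, which has at most $d/\ell^2$ nonzero entries, and put $a=Z^T\lambda$. By Lagrange duality,
$$\begin{aligned}h_j'&:=\max\big\{s_j(a+Z^TS_j\lambda')\cdot\delta:\ \|\delta\|\le5,\ -S_{ij}z_i\cdot\delta\le b_{ij}\ \forall i\big\}\\&\ =\min_{\nu\ge0}\ \sum_ib_{ij}\nu_i+5\|s_ja+Z^TS_j(s_j\lambda'+\nu)\|.\end{aligned}$$
Also $h_j(\lambda)\ge h_j'-5\|Z^TS_j\lambda_F\|$.

Pair up neurons of equal sign, in order of their indices. For a pair $j,l$ of sign $e$ with minimizers $\nu,\nu'$, put
$$w=S_j(e\lambda'+\nu)-S_l(e\lambda'+\nu').$$
The vector $a$ cancels, so $\|Z^Tw\|\le h_j'+h_l'$.

Outside a set of $3d/\ell^2$ coordinates, we have $\lambda_i'=0$ and $b_{ij},b_{il}>\ell^{-2}$. Hence
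$$\|w\|_1\le\frac{\sqrt{3d}}\ell\|w\|+\ell^2(h_j'+h_l').$$
Lemma A.3 now yields $h_j'+h_l'\ge\Omega(\ell^{-5/2}\sqrt d)\,\|w\|$.

Let $I=\{i:e\lambda_i'>0,\ S_{ij}\ne S_{il}\}$. Since $\nu,\nu'\ge0$, we have $|w_i|\ge|\lambda_i'|$ on $I$. Thus $\|w\|\ge\|\lambda_I'\|\ge\|\lambda_I'\|^2$.

Given $X$, the signs $S_{ij}$ are independent and uniform across $j$. So w.h.p., for every $i$ and each sign $e$, at least $k/10$ pairs of sign $e$ have $S_{ij}\ne S_{il}$. Summing over pairs gives
$$\frac1k\sum_jh_j'\ge\Omega(\ell^{-5/2}\sqrt d)\,\|\lambda'\|^2=\Omega(\ell^{-5/2}\sqrt d).$$
By (12), passing to $h_j(\lambda)$ loses only $O(\ell^{-3}\sqrt d)$. This completes (a).

**Step 4: part (b).** Now let $F=\{i:|\lambda_i|\le c^{1/8}/\sqrt n\}$, which is admissible, and let $r=\|\lambda_F\|\ge\ell^{-19}$. We first check that Lemma A.4 applies to $V_F/r$, uniformly in $\lambda$.

Let $\Gamma$ be the Gram matrix of the matrices $z_iz_i^T-I$, and let $\Gamma_0$ be its off-diagonal part. These matrices are centered, with covariance twice the identity on symmetric matrices. In $\mathbb E\operatorname{tr}\Gamma_0^4$, each term with four distinct indices therefore equals $8p(p+1)$. The other $O(n^3)$ terms are each at most $\mathbb E\Gamma_{12}^4=O(d^4)$. So w.h.p.
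$$\|\Gamma\|=\tilde O(d^2+n\sqrt d+n^{3/4}d)=\tilde O(nd/\sqrt c).$$

The weights $w_i=\lambda_i^2/r^2$ on $F$ sum to one and satisfy $\|w\|^2=\tilde O(c^{1/4}/n)$. Hence
$$\|\Sigma_F/r^2-I\|_F^2+\sum_{i\in F}w_i^2\|z_i\|^4\le(\|\Gamma\|+4d^2)\|w\|^2=\tilde O(dc^{-1/4}).$$
By Lemma A.4, replacing $V_F$ by $r\zeta$ in (10) costs $o(r\sqrt d)$.

Next, the point that maximizes $\zeta\cdot\delta$ subject only to the near constraints is independent of the far $z_i$. By Theorem 3.1 it has norm at most $5$, so it lies in $Q_j$ except with probability $e^{-\Omega(\ell^2)}$. Theorem 3.1 and Markov's inequality then give, w.h.p. for all $j\le k$,
$$\mathbb E_\zeta\max_{\delta\in Q_j}\zeta\cdot\delta\ge(\omega-o(1))\sqrt d .$$

Let $\delta_j(\zeta)$ be the maximizer over $Q_j$, and let $\bar\delta_j=\mathbb E_\zeta\delta_j(\zeta)$. Testing $H_j$ against $s_j\delta_j(s_j\zeta)$ shows that, for every $a'$,
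$$\mathbb E_\zeta H_j(a'+r\zeta)\ge s_j\bar\delta_j\cdot a'+(\omega-o(1))\,r\sqrt d .$$
Use this with $a'=Z^T\lambda+Z^TS_j\lambda_{F^c}$. The average over $j$ of the first term has magnitude at most
$$\frac1k\Big\|\sum_js_jZ\bar\delta_j\Big\|+\frac1k\Big\|\sum_js_jS_jZ\bar\delta_j\Big\|.$$
This does not depend on $\lambda$. Since the $\bar\delta_j$ do not depend on $s$, inequality (6) bounds it by $\tilde O(\sqrt{n/k})$.

All remaining additive errors are $d^{1/2-\Omega(1)}=o(r\sqrt d)$. Therefore (10) and (11) give (b). ∎
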